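# FROM SAME-BATCH OPTIMA TO OUT-OF-SAMPLE SAFETY: A LIMIT LAW FOR FULL-SPACE TRUST-REGION UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe trust-region methods confine a policy step to the span of the natural reward and cost gradients. The price of this restriction has been measured against a full-space step optimized on the same batch. We determine what the globally optimal full-space step does out of sample, for Gaussian policies with $n$ Gaussian features, $k$ action coordinates and $N\gg n$ samples. The step memorizes extreme actions, and its limit depends sharply on $k$. For $k=1$, memorization uses a negligible part of the KL budget $\delta$. For $k=2$, it adds an explicit logarithmic barrier to the population objective. For $k\ge3$, it uses the whole budget. In all three cases the limit is independent of the cost budgets: the Lagrange multiplier is set by the advantages at extreme actions alone. For $k\ge2$, the step loses the entire $\Theta(\sqrt\delta)$ first-order improvement while passing the same-batch cost and KL checks. These checks are valid on the natural-gradient span once $N/n\to\infty$. On the full space they require $\log N\gg\log^2n$ for $k=1$, and have a sharp threshold at $\log N=\delta n$ for $k\ge2$.

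## 1 INTRODUCTION

A constrained trust-region update improves a likelihood-ratio reward surrogate subject to cost surrogates and a KL bound (Schulman et al., 2015; Achiam et al., 2017). After linearization, a solution lies in the span $\mathcal S_m$ of the natural gradients of the reward and the $m$ costs. The Reward–Constraint Subspace method (RCS) of Anonymous (2027) stays in this span at finite step size and tests its candidates on the batch that produced them. That paper also shows that, along a regular local branch, leaving the span gains $O(\delta^{3/2})$ in surrogate reward. It claims neither global optimality nor out-of-sample safety.

The comparison presents $\mathcal S_m$ as a cheap approximation to a better update. We ask: *if the full-space same-batch problem could be solved exactly, which policy would it return?*

The answer comes from one cancellation. A sampled action with noise $\xi$ can be given likelihood ratio as large as $e^{|\xi|^2/2}$, which exactly offsets its Gaussian rarity. The surrogate value available from extreme actions is therefore distributed like Lebesgue measure on $\mathbb R^k$. The optimizer divides its KL budget between collecting this value and improving the policy. The two marginal returns are comparable only when $k=2$.

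Our contributions are:

- **Validity on the subspace.** Same-batch checks are uniformly consistent on the estimated span when $N/n\to\infty$, although the span is built from the same data.
- **A limit law for the full-space update.** We identify the limit of the global maximizer of the nonconvex constrained problem, for every action dimension and any fixed number of constraints. For $k\ge2$, the local $O(\delta^{3/2})$ advantage of the full space becomes a $\Theta(\sqrt\delta)$ out-of-sample loss.
- **Sharp batch sizes.** We locate the batch size at which the checks become valid on the whole trust region. It is quasi-polynomial in $n$ for scalar actions and exponential otherwise.

## 2 BACKGROUND

We study one update. A state has features $\phi=(x,z)\sim\mathcal N(0,I_n)$, with $x\in\mathbb R^q$. The action is the current policy mean plus independent noise $\xi\sim\mathcal N(0,I_k)$. The vector $Y=(Y_0,\dots,Y_m)$ contains the reward advantage and $m$ cost advantages, and $|Y|\le1$. The law of $(x,\xi,Y)$ is fixed, and $z$ is independent of this triple. Thus $q$ features matter, and the update does not know which. We write $|\cdot|$ for the Euclidean or Frobenius norm.

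A step $W=(B,Z)\in\mathbb R^{k\times n}$ shifts the mean by $W\phi=Bx+Zz$. Its likelihood ratio is $\rho(W)=\exp(\xi\cdot W\phi-|W\phi|^2/2)$. Given $N$ independent samples, the same-batch and population scores are

$$
\widehat F(W)=\frac1N\sum_{i=1}^N Y_i\,(\rho_i(W)-1),\qquad F(W)=\mathbb E[Y(\rho(W)-1)].\tag{1}
$$

In a contextual bandit, $F$ is the true change in reward and costs. In a constrained MDP it is the usual surrogate with the state distribution held fixed.

Given $x$, the shifted noise $\xi+W\phi$ has law $\mathcal N(Bx,I+\Sigma)$, where $\Sigma=ZZ^\top$. Hence $F(W)=F(B,\Sigma)$ for a continuous function that does not depend on $n$. The block $B$ responds to the relevant features, and $Z$ only adds action noise.

Let $\widehat C=N^{-1}\sum_i\phi_i\phi_i^\top$. The empirical KL ball equals the empirical Fisher ball,

$$
\widehat{\mathcal B}=\{W:\tfrac12\operatorname{tr}(W\widehat CW^\top)\le\delta\}.
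$$

For cost residuals $c\in\mathbb R^m$, the *full-space update* $\widehat W_F$ is any global solution of

$$
\max_{W\in\widehat{\mathcal B}}\ \widehat F_0(W)\quad\text{s.t.}\quad c_l+\widehat F_l(W)\le0,\quad l=1,\dots,m.\tag{2}
$$

Put $\hat g_l=N^{-1}\sum_iY_{il}\xi_i\phi_i^\top$ and $g_l=\mathbb E\hat g_l$. The *restricted update* $\widehat W_S$ solves Eq. (2) within $\widehat{\mathcal S}_m=\operatorname{span}\{\hat g_l\widehat C^{-1}\}_{l=0}^m$. The population counterpart of this span is $\mathcal S_m=\operatorname{span}\{g_l\}_{l=0}^m$.

Throughout, $k,q,m,\delta,c$ are fixed, $n\to\infty$ and $N/n\to\infty$. Random quantities converge in probability, and "w.h.p." means with probability tending to one.

## 3 METHODOLOGY

Section 3.1 treats the restricted update, Section 3.2 the full-space update, and Section 3.3 the batch sizes. All proofs are in Appendix A.

### 3.1 Same-batch validity on the Fisher subspace

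**Proposition 1 (Validity on the subspace).** *If $g_0,\dots,g_m$ are linearly independent, then*

$$
\sup_{W\in\widehat{\mathcal S}_m\cap\widehat{\mathcal B}}|\widehat F(W)-F(W)|\to0.\tag{3}
$$

*Moreover, the Hausdorff distance between $\widehat{\mathcal S}_m\cap\widehat{\mathcal B}$ and $\{W\in\mathcal S_m:|W|^2\le2\delta\}$ tends to zero.*

The bound is uniform, so it covers every rule for choosing a step in the span. In this model, a step that RCS accepts as feasible satisfies the population constraints up to its numerical tolerance and $o_P(1)$.

### 3.2 The full-space limit law

The full-space update depends on the advantages at extreme actions. Write $\theta=\xi/|\xi|$ and $w_\lambda=(1,-\lambda)$ for $\lambda\in\mathbb R_+^m$.

**Assumption T.** For some $R_0$, conditionally on $|\xi|>R_0$, the pair $(\theta,Y)$ is independent of $|\xi|$. Let $\mathbb E_\infty$ denote expectation under this conditional law, and set $\beta(w)=\mathbb E_\infty(w\cdot Y)_+$. The minimizer

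$$
\lambda^\star=\arg\min_{\lambda\ge0}\ \beta(w_\lambda)\tag{4}
$$

exists and is unique, and $\beta^\star=\beta(w^\star)>0$ for $w^\star=w_{\lambda^\star}$.

The first condition allows arbitrary bounded advantages on a bounded set of actions. It holds, for example, if actions are clipped radially to a ball about the current mean. If $\mathbb E_\infty Y=0$, Eq. (4) is a nonnegative least-absolute-deviation regression of the reward advantage on the cost advantages.

Define $\mathcal K=\{(B,\Sigma):\Sigma\succeq0,\ |B|^2+\operatorname{tr}\Sigma\le2\delta\}$ and

$$
\Psi_w(\Sigma)=\inf_{\Lambda\succ0}\Big\{\operatorname{tr}(\Lambda\Sigma)-\mathbb E_\infty\big[(w\cdot Y)_+\log(\theta^\top\Lambda\theta)\big]\Big\},\qquad\Psi=\Psi_{w^\star}.\tag{5}
$$

This is a logarithmic barrier, since rescaling $\Lambda$ gives

$$
\Psi(t\Sigma)=\Psi(\Sigma)+\beta^\star\log t.\tag{6}
$$

**Proposition 2 (Full-space limit law).** *Suppose Assumption T holds. Assume $\log N=o(n)$ if $k\ge2$, and $\log N=o(\log^2n)$ if $k=1$. Define*

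$$
G_k(B,\Sigma)=\begin{cases}w^\star\cdot F(B,\Sigma),&k=1,\\ w^\star\cdot F(B,\Sigma)+\Psi(\Sigma),&k=2,\\ \Psi(\Sigma),&k\ge3.\end{cases}\tag{7}
$$

*For every $c\in\mathbb R^m$, Eq. (2) is feasible w.h.p. and its optimal value tends to infinity. Every solution $\widehat W_F=(\widehat B,\widehat Z)$ satisfies*

$$
\operatorname{dist}\Big((\widehat B,\widehat Z\widehat Z^\top),\ \arg\max_{\mathcal K}G_k\Big)\to0.\tag{8}
$$

*In particular, $\widehat B\to0$ and $|\widehat Z|^2\to2\delta$ when $k\ge3$.*

The hypotheses cover every polynomial batch size with $N/n\to\infty$. The residual $c$ does not appear in Eq. (7). The limiting problem is therefore the same whether the current policy is well within budget or cannot be made safe at all.

For $k=2$, if $\theta$ and $Y$ are independent under $\mathbb E_\infty$, the barrier has the closed form

$$
\Psi(\Sigma)=\beta^\star\log\frac{\det\Sigma}{\operatorname{tr}\Sigma}+\text{constant}.\tag{9}
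$$

The weight $\beta^\star$ does not shrink with $\delta$, so the barrier dominates in a small trust region.

**Corollary 1 (Reversal of the comparison).** *Let $k\ge2$, and assume the hypotheses of Propositions 1 and 2. Then*

$$
|F(\widehat W_F)|\le\sqrt2\,\big(1+2|w^\star|/\beta^\star\big)\,\delta+o_P(1).\tag{10}
$$

*Suppose also that $c=\sqrt{2\delta}\,\bar c$, and that $U\in\mathcal S_m$ satisfies $|U|<1$, $\langle g_0,U\rangle>0$ and $\bar c_l+\langle g_l,U\rangle<0$ for $l\ge1$. For every sufficiently small fixed $\delta$, the restricted problem is feasible w.h.p., and*

$$
F_0(\widehat W_S)\ge\sqrt{2\delta}\,\langle g_0,U\rangle-2\delta-o_P(1),\qquad c_l+F_l(\widehat W_S)\le o_P(1).\tag{11}
$$

This is the residual scaling used by Anonymous (2027). The restricted update gains $\Theta(\sqrt\delta)$ and meets the constraints. The full-space update gains at most $O(\delta)$, and it leaves a violation of order $\sqrt\delta$ in every constraint with $\bar c_l>0$.

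### 3.3 Batch sizes for full-space validity

**Proposition 3 (Sharp thresholds).** *Under Assumption T, let $\Delta=\sup_{W\in\widehat{\mathcal B}}|\widehat F(W)-F(W)|$.*

*(a) For $k=1$, $\Delta\to0$ if and only if $\log N/\log^2n\to\infty$.*

*(b) For $k\ge2$, $\Delta\to0$ if $\liminf(\log N)/n>\delta$, and $\Delta\not\to0$ if $\limsup(\log N)/n<\delta$.*

For $k\ge2$, restriction to $\widehat{\mathcal S}_m$ thus reduces the batch size needed for valid checks from exponential to barely superlinear in $n$.

## 4 A WORKED INSTANCE

We report no experiments. The following noiseless instance shows all three regimes.

**Setting.** Let $m=1$ and $x=(x_0,x_1)$. With $\xi^{(1)}$ the first action coordinate, put

$$
Y_l=\tfrac12\operatorname{sgn}(\xi^{(1)})\operatorname{erf}(x_l/\sqrt2),\qquad l=0,1.
$$

The two advantages are independent, uniform on $[-\frac12,\frac12]$, and independent of $\xi$. Hence $\beta(w_\lambda)=\frac18+\frac{\lambda^2}{24}$ for $\lambda\le1$. By convexity, $\lambda^\star=0$ and $\beta^\star=\frac18$. The gradients are orthogonal, each of norm $1/(\pi\sqrt2)$. Take $c=0.6\sqrt\delta/\pi$, which is the normalized residual used in the diagnostic of Anonymous (2027).

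**Outcome.** The table gives the leading terms as $\delta\downarrow0$, after the limit $n\to\infty$. Every update in it passes the same-batch cost and KL checks.

| Update | Population reward gain | Population cost residual |
|---|---|---|
| Restricted, any $k$ | $0.8\sqrt\delta/\pi$ | $0$ |
| Full space, $k=1$ | $\sqrt\delta/\pi$ | $0.6\sqrt\delta/\pi$ |
| Full space, $k=2$ | $4\delta/\pi^2$ | $0.6\sqrt\delta/\pi$ |
| Full space, $k\ge3$ | $0$ | $0.6\sqrt\delta/\pi$ |

The first two rows are the constrained and unconstrained tangent optima. The last follows from $F(0,\Sigma)=0$. For $k=2$, Appendix A.6 gives $2\delta-\operatorname{tr}\Sigma=O(\delta^2)$. Here $F$ is smooth, so for small $\delta$ Eq. (6) forces $\operatorname{tr}\Sigma=2\delta-|B|^2$. Stationarity in $B$ at fixed $\Sigma/\operatorname{tr}\Sigma$ then gives $B=\delta g_0/\beta^\star+O(\delta^2)$.

**Scope.** The results concern global maximizers and do not say whether local search finds them. They are consistent with the local expansion of Anonymous (2027), which fixes the batch and sends $\delta$ to zero. Our model has independent samples, isotropic Gaussian features, a fixed action covariance and no damping. We prove nothing for neural policies and give no finite-sample rates. The boundary case $\log N\sim\delta n$ is left open.

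## 5 CONCLUSION

In this model, the natural-gradient span is what makes a same-batch safety check reliable at polynomial batch sizes. Without it, the exact optimizer replaces the cost budgets by a multiplier determined by extreme actions. It also diverts KL budget to memorizing those actions: a negligible amount in one action dimension, an amount set by a logarithmic barrier in two, and all of it in three or more.

## REPRODUCIBILITY STATEMENT

No data or computation is used. Appendix A contains the proofs and states the two non-elementary probability inequalities on which they rely. Appendix B discusses earlier work.

## REFERENCES

J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017.

Anonymous. From tangent geometry to finite-step curvature in safe policy optimization. Submitted to *ICLR*, 2027.

S. S. Bhattacharjee, D. Campbell, and R. Shome. The cost of useful natural gradient updates. arXiv:2609.33499, 2026.

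E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12), 2005.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

J. Lim and Y. Yoo. LOCU: Löwdin-orthogonalized constraint updates for multi-constraint policy optimization. arXiv:2610.26256, 2026.

N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. *NeurIPS*, 2022.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.

A. M. Metelli, M. Papini, F. Faccio, and M. Restelli. Policy optimization via importance sampling. *NeurIPS*, 2018.

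J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

A. Swaminathan and T. Joachims. The self-normalized estimator for counterfactual learning. *NeurIPS*, 2015.

H. Zenati, A. Bietti, M. Martin, E. Diemert, P. Gaillard, and J. Mairal. Counterfactual learning of stochastic policies with continuous actions. arXiv:2004.11722, 2020.

## A DERIVATIONS

### A.1 Separating the extreme actions

We use two published inequalities.

**Gaussian singular values** (Davidson & Szarek, 2001, Theorem II.13). For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix all lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

**Vector contraction** (Maurer, 2016, Theorem 3). Suppose $\psi_i(W)-\psi_i(W')\le|f_i(W)-f_i(W')|$ on a countable index set. Then $\mathbb E\sup_W\sum_i\varepsilon_i\psi_i(W)\le\sqrt2\,\mathbb E\sup_W\sum_{i,j}\varepsilon_{ij}f_i(W)_j$, where the $\varepsilon$'s are independent random signs.

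The first gives $\widehat C\to I$ in operator norm. Thus $\widehat{\mathcal B}$ lies between Frobenius balls of squared radii $2\delta\pm o_P(1)$.

Below, $C$ and $a$ denote positive constants independent of $n$. Set

$$
L=\log(N/n),\quad L_0=L-L^{1/3},\quad\gamma=\tfrac k2-1,\quad u_i=|\xi_i|,\quad v_i=\tfrac12u_i^2,\quad\omega_i=e^{v_i}/N.
$$

Then $\rho_i(W)/N=\omega_ie_i(W)$, where $e_i(W)=\exp(-|\xi_i-W\phi_i|^2/2)\le1$. Define

$$
\mathcal T=\{i:v_i>L_0\},\qquad T(W)=\sum_{i\in\mathcal T}\omega_ie_i(W)Y_i.
$$

The density of $v_i$ is $v^\gamma e^{-v}/\Gamma(k/2)$. For $f\ge0$ this gives the basic cancellation

$$
\mathbb E\sum_i\omega_if(v_i)=\frac1{\Gamma(k/2)}\int_0^\infty v^\gamma f(v)\,dv.\tag{A.1}
$$

By Markov's inequality, for any nonnegative random variables $X_i$,

$$
\mathbb E[X_i\mid v_i]\le Ce^{-av_i}\ \text{ on }\{v_i>L_0\}\quad\Longrightarrow\quad\sum_{i\in\mathcal T}\omega_iX_i\to0.\tag{A.2}
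$$

**Lemma 1.** $\sup_{|W|^2\le4\delta}|\widehat F(W)-F(W)-T(W)|\to0$.

*Proof.* Fix a coordinate $l$. As a function of $W\phi_i$, the summand $Y_{il}\mathbf 1_{v_i\le L_0}(\rho_i(W)-1)$ vanishes at zero and is $e^{v_i}\mathbf 1_{v_i\le L_0}$-Lipschitz. Apply symmetrization, vector contraction and Cauchy–Schwarz to each sign, on a countable dense set of $W$. The expected uniform deviation of the average of these summands from its mean is at most

$$
C\Big(\frac nN\,\mathbb E[e^{2v}\mathbf 1_{v\le L_0}]\Big)^{1/2}\le C\big(L^\gamma e^{-L^{1/3}}\big)^{1/2}\to0.
$$

The omitted part of $\widehat F$ differs from $T$ by at most $|\mathcal T|/N\to0$. The omitted part of $F$ has norm at most $\mathbb P(|\xi+W\phi|^2>2L_0)+\mathbb P(v>L_0)=O(1/L)$. ∎

### A.2 Proof of Proposition 1

We have $\mathbb E|\hat g_l-g_l|^2\le kn/N$. Hence $D_l=\hat g_l\widehat C^{-1}$ satisfies $|D_l-g_l|\to0$. Linear independence gives the Hausdorff convergence. It also gives a constant $K>1+\max_l|g_l|$ such that, w.h.p., every $W\in\widehat{\mathcal S}_m\cap\widehat{\mathcal B}$ equals $\sum_l\alpha_lD_l$ with $\sum_l|\alpha_l|\le K$.

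Let a superscript $(i)$ mean that the $i$th term is omitted from the sums defining $\hat g_l$ and $\widehat C$. Gaussian tail bounds give $\max_i|\phi_i|^2=O_P(n+\log N)$ and $\max_iu_i^2=O_P(\log N)$. Therefore, uniformly in $i$,

$$
|D_l^{(i)}-g_l|\to0,\qquad h_i:=N^{-1}\phi_i^\top(\widehat C^{(i)})^{-1}\phi_i\to0.
$$

The Sherman–Morrison formula gives

$$
D_l\phi_i=\frac{D_l^{(i)}\phi_i+h_iY_{il}\xi_i}{1+h_i}.
$$

Let $E_i$ be the event that, for some $l$, both $|D_l^{(i)}|\le K$ and $|D_l^{(i)}\phi_i|>u_i/(4K)$. The variables $D_l^{(i)}$, $\phi_i$ and $\xi_i$ are independent, so $\mathbb P(E_i\mid v_i)\le Ce^{-av_i}$.

W.h.p., for all $W$ as above and all $i$ for which $E_i$ fails, $|W\phi_i|\le u_i/2$. Consequently

$$
|T(W)|\le\sum_{i\in\mathcal T}\omega_i\big(\mathbf 1_{E_i}+e^{-v_i/4}\big).
$$

Eq. (A.2) and Lemma 1 prove Eq. (3). ∎

### A.3 A convex description of memorization

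In Appendices A.3–A.5, assume $L=o(n)$, so that $s=n/(2L)\to\infty$. Fitting one extreme action costs about $1/s$ in squared step norm. Accordingly, define the convex set

$$
\mathcal M(\Sigma)=\Big\{\sum_{i\in\mathcal T}t_i\omega_iY_i:\ 0\le t_i\le1,\ \sum_{i\in\mathcal T}t_i\theta_i\theta_i^\top\preceq s\Sigma\Big\}.
$$

Let $\mathcal G$ be the $\sigma$-field generated by all $(x_i,\xi_i,Y_i)$. The $z_i$ are independent of $\mathcal G$.

**Lemma 2.** *Fix $\epsilon>0$.*

*(a) W.h.p., every $W=(B,Z)$ with $|W|^2\le4\delta$ has $\widehat F(W)-F(W)$ within distance $\epsilon$ of $\mathcal M(ZZ^\top+\epsilon I)$.*

*(b) Fix $(B,\Sigma)$ with $\Sigma\succ\epsilon I$ and $|B|^2+\operatorname{tr}\Sigma<2\delta$. Let $y\in\mathcal M(\Sigma-\epsilon I)$ be $\mathcal G$-measurable. W.h.p., some $W=(B,Z)\in\widehat{\mathcal B}$ has $ZZ^\top=\Sigma$ and $|\widehat F(W)-F(W)-y|\le\epsilon$.*

*Proof.* For $S\subseteq\mathcal T$, let $x_S$ and $z_S$ be the matrices with columns $x_i$ and $z_i$, $i\in S$. By Markov's inequality, $|\mathcal T|\le ne^{2L^{1/3}}$ w.h.p. For fixed $K$, there are then $\exp(O(nL^{-2/3}))$ subsets of size at most $Ks$. Condition on the $\xi_i$ and apply the singular-value bound with $t=\sqrt n\,L^{-1/6}$. A union bound shows that, w.h.p. and uniformly over these subsets,

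$$
\|n^{-1}z_S^\top z_S-I\|_{\rm op}=o(1),\qquad|x_S|^2=o(n).\tag{A.3}
$$

*Part (a).* Fix $0<\eta\le\frac12$, and let $S=\{i\in\mathcal T:|\xi_i-Zz_i|\le\eta u_i\}$. For $i\in\mathcal T\setminus S$,

$$
e_i(W)\le\mathbf 1\{4\sqrt\delta\,|x_i|>\eta u_i\}+e^{-\eta^2v_i/4}.
$$

The right side does not depend on $W$. By Eq. (A.2), these samples contribute $o_P(1)$ to $T(W)$, uniformly.

For $i\in S$ we have $|Zz_i|^2\ge L_0/2$. If $S$ contained $\lfloor17\delta s\rfloor$ indices, Eq. (A.3) would give $\lfloor17\delta s\rfloor L_0/2\le(4+o(1))\delta n$, which is false for large $n$. So $|S|\le17\delta s$. For any unit $p\in\mathbb R^k$, Eq. (A.3) now gives

$$
\Big(\sum_{i\in S}(p\cdot\theta_i)^2\Big)^{1/2}\le\frac{|z_S^\top Z^\top p|}{\sqrt{2L_0}}+\eta\sqrt{|S|}\le\sqrt s\,\Big((1+o(1))|Z^\top p|+\eta\sqrt{17\delta}\Big).
$$

For small enough $\eta$, this implies $\sum_S\theta_i\theta_i^\top\preceq s(ZZ^\top+\epsilon I)$. Take $t_i=e_i(W)\mathbf 1_{i\in S}$ and apply Lemma 1.

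*Part (b).* Choose coefficients representing $y$. Consider the polytope of $t\in[0,1]^{\mathcal T}$ with the same values of $\sum t_i\omega_iY_i$ and $\sum t_i\theta_i\theta_i^\top$. Choose a vertex $t$, making all choices $\mathcal G$-measurably. It has at most $m+1+k^2$ fractional coordinates. Its support $S$ therefore satisfies

$$
\sum_{i\in S}\theta_i\theta_i^\top\preceq s(\Sigma-\epsilon I)+CI,\qquad|S|=O(s).
$$

For $i\in S$, choose $\alpha_i\in[0,1]$ with $e^{-(1-\alpha_i)^2v_i}=\max(t_i,e^{-v_i})$. Let $P$ have columns $\alpha_i\xi_i-Bx_i$. We have

$$
\sum_{i\in S}(u_i-\sqrt{2L})^2\le2\sum_{i\in S}|v_i-L|\le2|S|L^{1/3}+2\sum_{i=1}^N(v_i-L-L^{1/3})_+=o_P(n),
$$

because the last sum has mean $O(nL^\gamma e^{-L^{1/3}})$. Together with Eq. (A.3), this places $P$ within Frobenius distance $o_P(\sqrt n)$ of the matrix with columns $\sqrt{2L}\,\alpha_i\theta_i$. Hence $Z_1=P(z_S^\top z_S)^{-1}z_S^\top$ satisfies

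$$
Z_1Z_1^\top\preceq\Sigma-\epsilon I+o_P(1)I.
$$

If $Z_1Z_1^\top\preceq\Sigma$, choose $Z_2$ with $Z_2z_S=0$ and $Z_2Z_2^\top=\Sigma-Z_1Z_1^\top$. This is possible because $n-q-|S|\ge k$ for large $n$. Set $Z=Z_1+Z_2$ in this case, and $Z=0$ otherwise.

W.h.p., $ZZ^\top=\Sigma$, $W\in\widehat{\mathcal B}$, and $W\phi_i=\alpha_i\xi_i$ on $S$. The contribution of $S$ to $T(W)$ is then within $|S|/N$ of $y$.

It remains to bound the other samples. The matrix $Z$ can be chosen as a function of $\mathcal G$ and $z_S$. Given these, each $Zz_i$ with $i\notin S$ is a centered Gaussian with covariance at most $2\delta I$. Therefore

$$
\mathbf 1_{i\notin S}\,e_i(W)\le e^{-v_i/4}+\mathbf 1\{|Bx_i|>u_i/4\}+\mathbf 1\{i\notin S,\ |Zz_i|>u_i/4\}\tag{A.4}
$$

satisfies the hypothesis of Eq. (A.2). Lemma 1 completes the proof. ∎

### A.4 The value of memorization

Put $\tau=L^\gamma/\Gamma(k/2)$. The three regimes arise because

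$$
\tau\to0\ \ (k=1),\qquad\tau=1\ \ (k=2),\qquad\tau\to\infty\ \ (k\ge3).\tag{A.5}
$$

Define

$$
\sigma_i=\frac{s\omega_i}\tau,\qquad\kappa=\sum_{\sigma_i\ge1}\omega_i,\qquad\bar\kappa=(\log N)^\gamma\log s,
$$

$$
Q(\Lambda,w)=\frac\tau s\sum_{i\in\mathcal T}\big(\sigma_i\,w\cdot Y_i-\theta_i^\top\Lambda\theta_i\big)_+.
$$

Convex duality, with multiplier $\tau\Lambda/s$ for the matrix constraint, gives

$$
M(\Sigma,w):=\max_{y\in\mathcal M(\Sigma)}w\cdot y=\inf_{\Lambda\succ0}\{\tau\operatorname{tr}(\Lambda\Sigma)+Q(\Lambda,w)\}.\tag{A.6}
$$

**Lemma 3.** *The function $\Psi_w(\Sigma)$ is finite and jointly continuous in $w$ and $\Sigma\succ0$. Uniformly on compact sets of such pairs,*

$$
M(\Sigma,w)=Q(I,w)+\tau\Psi_w(\Sigma)+o_P(\tau),\qquad Q(I,w)=\kappa\,(\beta(w)+o_P(1)).\tag{A.7}
$$

*Moreover, $\kappa\ge a\bar\kappa$ w.h.p., and $\bar\kappa/\tau\to\infty$.*

*Proof.* **A law of large numbers.** We have $v_i=L_1+\log\sigma_i$, where $L_1=L+\log(2L\tau)$. Fix $\sigma_0>0$. For large $n$, the inequality $\sigma_i\ge\sigma_0$ implies $i\in\mathcal T$ and $u_i>R_0$. The expected number of $\sigma_i$ in $d\sigma$ is

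$$
s\Big(\frac{L_1+\log\sigma}L\Big)^\gamma\frac{d\sigma}{\sigma^2}.
$$

Let $f$ be bounded and vanish for $\sigma<\sigma_0$. Dominated convergence for the mean, and a variance bound of $O(1/s)$, give

$$
\frac1s\sum_if(\sigma_i,\theta_i,Y_i)\to\int_0^\infty\mathbb E_\infty f(\sigma,\theta,Y)\,\frac{d\sigma}{\sigma^2}.\tag{A.8}
$$

**The first expansion.** Take $f=(\sigma w\cdot Y-\theta^\top\Lambda\theta)_+-(\sigma w\cdot Y-1)_+$. On a compact set of $w$ and $\Lambda\succ0$, these functions are uniformly bounded and vanish below a common $\sigma_0$. Differentiation in $h$ shows that

$$
\int_0^\infty[(\sigma b-h)_+-(\sigma b-1)_+]\,\frac{d\sigma}{\sigma^2}=-b_+\log h.
$$

Hence

$$
\frac{Q(\Lambda,w)-Q(I,w)}\tau\to-\mathbb E_\infty\big[(w\cdot Y)_+\log(\theta^\top\Lambda\theta)\big].\tag{A.9}
$$

Moving $(\Lambda,w)$ by $\eta$ changes $f$ by at most $C\min(1,\eta\sigma)\mathbf 1_{\sigma\ge\sigma_0}$. The limit of this envelope in Eq. (A.8) is $O(\eta\log(1/\eta))$. A finite net therefore makes Eq. (A.9) uniform on compact sets.

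To pass to the infimum, subtract $Q(I,w)$ from Eq. (A.6) and divide by $\tau$. In the resulting objective, and in that of Eq. (5), replacing $\Lambda$ by $\Lambda+\eta I$ raises the value by at most $\eta\operatorname{tr}\Sigma$. We may thus restrict both to $\Lambda\succeq\eta I$, at an error of $O(\eta)$, where $0<\eta<1$.

On this set, the limiting objective is at least $\lambda_{\min}(\Sigma)\operatorname{tr}\Lambda-|w|\log_+\operatorname{tr}\Lambda$. For a large fixed $K$, its values on $\{\operatorname{tr}\Lambda=K\}$ exceed its value at $I$ by at least one. By Eq. (A.9) and convexity, w.h.p. both infima are attained in $\{\Lambda\succeq\eta I,\ \operatorname{tr}\Lambda\le K\}$. Uniform convergence there, followed by $\eta\downarrow0$, proves the first expansion. The same argument exhibits $\Psi_w(\Sigma)$ as a locally uniform limit of minima of continuous functions over compact sets. So it is finite and continuous.

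**The second expansion.** Let $\kappa'=\sum_{1\le\sigma_i\le\sqrt s}\omega_i\le\kappa$. Since $\log N=L+\log s+\log(2L)$, Eq. (A.1) gives

$$
\mathbb E\kappa'=\frac1{\Gamma(k/2)}\int_{L_1}^{L_1+\frac12\log s}v^\gamma\,dv\asymp\bar\kappa,\qquad\operatorname{Var}\kappa'\le\frac\tau{\sqrt s}\,\mathbb E\kappa'.
$$

For $k\ge2$ we have $\bar\kappa/\tau\ge a\log s$. For $k=1$, the bound $\log N\le CL\log s$ gives $\bar\kappa/\tau\ge a\sqrt{\log s}$. Chebyshev's inequality now yields $\kappa\ge a\bar\kappa$ w.h.p.

A union bound on the Gamma tail gives $\max_i\omega_i=O_P((\log N)^\gamma)$, so $\max_i\omega_i/\kappa\to0$. Given the radii, the $Y_i$ with $\sigma_i\ge1$ are independent and follow the tail law. The average

$$
\kappa^{-1}\sum_{\sigma_i\ge1}\omega_i(w\cdot Y_i)_+
$$

therefore has conditional mean $\beta(w)$ and conditional variance at most $|w|^2\max_i\omega_i/\kappa$. It is 1-Lipschitz in $w$, so it converges to $\beta(w)$ uniformly on compact sets.

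Finally, $Q(I,w)$ differs from $\kappa$ times this average by at most $C(\tau/s)\#\{i:\sigma_i\ge\sigma_0\}$, for a fixed $\sigma_0>0$. By Eq. (A.8), this is $O_P(\tau)=o_P(\kappa)$. ∎

### A.5 Proof of Proposition 2

The hypotheses give $\bar\kappa\to\infty$. Indeed, for $k=1$ we have $\bar\kappa\sim\log n/\sqrt{\log N}$. Thus $\kappa/(1+\tau)\to\infty$.

**The multiplier.** For $b\in\mathbb R^m$, convex duality gives

$$
V(\Sigma,b):=\max\{y_0:y\in\mathcal M(\Sigma),\ y_l+b_l\le0\text{ for }l\ge1\}=\inf_{\lambda\ge0}\{M(\Sigma,w_\lambda)-\lambda\cdot b\},
$$

with value $-\infty$ if the problem is infeasible. Both $M(\Sigma,w_\lambda)-\lambda\cdot b$ and $Q(I,w_\lambda)$ are convex in $\lambda$. After division by $\kappa$, both converge to $\beta(w_\lambda)$, uniformly on compact sets of $\lambda$, $b$ and $\Sigma\succ0$.

Fix $\eta>0$. By uniqueness in Eq. (4), w.h.p. each function is larger on $\{\lambda\ge0:|\lambda-\lambda^\star|=\eta\}$ than at $\lambda^\star$. By convexity, each attains its minimum within distance $\eta$ of $\lambda^\star$. In particular, $V$ is finite.

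Put $V^\star=\inf_{\lambda\ge0}Q(I,w_\lambda)$. Apply Eq. (A.7) on this neighborhood, and let $\eta\downarrow0$ using the continuity of $\Psi_w$. Uniformly on compact sets,

$$
V(\Sigma,b)=V^\star+\tau\Psi(\Sigma)-\lambda^\star\cdot b+o_P(1+\tau).\tag{A.10}
$$

The divergent term $V^\star=\kappa(\beta^\star+o_P(1))$ does not depend on $(\Sigma,b)$, so it will cancel.

**Lower bound.** Call $(B,\Sigma)$ *interior* if $\Sigma\succ0$ and $|B|^2+\operatorname{tr}\Sigma<2\delta$. Fix such a pair and a small $\epsilon>0$. Choose a $\mathcal G$-measurable $y$ attaining $V(\Sigma-\epsilon I,b)$ for $b_l=c_l+F_l(B,\Sigma)+\epsilon$, with $y=0$ if that problem is infeasible. W.h.p., Lemma 2(b) produces a feasible point of Eq. (2). Consequently

$$
\widehat F_0(\widehat W_F)\ge V^\star-\lambda^\star\cdot c+w^\star\cdot F(B,\Sigma)+\tau\Psi(\Sigma-\epsilon I)-C\epsilon-o_P(1+\tau).\tag{A.11}
$$

This proves feasibility and divergence of the optimal value.

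**Upper bound.** Let $\widehat\Sigma=\widehat Z\widehat Z^\top$. Lemma 2(a) gives $y\in\mathcal M(\widehat\Sigma+\epsilon I)$ within $\epsilon$ of $\widehat F(\widehat W_F)-F(\widehat W_F)$. Feasibility of $\widehat W_F$ implies $y_l+c_l+F_l(\widehat W_F)-\epsilon\le0$. By the uniformity of Eq. (A.10),

$$
\widehat F_0(\widehat W_F)\le V^\star-\lambda^\star\cdot c+w^\star\cdot F(\widehat B,\widehat\Sigma)+\tau\Psi(\widehat\Sigma+\epsilon I)+C\epsilon+o_P(1+\tau).\tag{A.12}
$$

In both bounds we may take $C=1+\sum_l\lambda_l^\star$.

**Convergence.** Let $G^{\pm\epsilon}$ denote $G_k$ with $\Psi(\Sigma)$ replaced by $\Psi(\Sigma\pm\epsilon I)$. Compare Eqs. (A.11) and (A.12), divide by $\max(1,\tau)$, and use Eq. (A.5):

$$
G^{+\epsilon}(\widehat B,\widehat\Sigma)\ge G^{-\epsilon}(B,\Sigma)-2C\epsilon-o_P(1).\tag{A.13}
$$

As an infimum of nondecreasing affine functions, $\Psi$ is nondecreasing and upper semicontinuous. So $G_k$ attains its maximum on $\mathcal K$, and the continuous functions $G^{+\epsilon}$ decrease to $G_k$ as $\epsilon\downarrow0$. Interior pairs come arbitrarily close to this maximum. To see this, shrink a maximizer slightly, add a small multiple of $I$ to its $\Sigma$, and use Eq. (6).

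Let $\mathcal C\subset\mathcal K$ be any nonempty compact set disjoint from the maximizers. By compactness,

$$
\max_{\mathcal C}G^{+\epsilon}\ \downarrow\ \max_{\mathcal C}G_k<\max_{\mathcal K}G_k.
$$

Choose a nearly optimal interior pair, and then $\epsilon$, so that $G^{-\epsilon}(B,\Sigma)-2C\epsilon>\max_{\mathcal C}G^{+\epsilon}$. By Eq. (A.13) and continuity, w.h.p. $(\widehat B,\widehat\Sigma)$ avoids a fixed neighborhood of $\mathcal C$. Since its distance to $\mathcal K$ tends to zero, Eq. (8) follows.

For $k\ge3$, Eq. (6) forces every maximizer to have $\operatorname{tr}\Sigma=2\delta$, and hence $B=0$. ∎

**Derivation of Eq. (9).** Write $\Sigma=\operatorname{diag}(s_1,s_2)$. Convexity and reflection symmetry allow us to take $\Lambda=\operatorname{diag}(a_1^2,a_2^2)$ with $a_1,a_2>0$. The circle average of $\log(\theta^\top\Lambda\theta)$ is $2\log((a_1+a_2)/2)$. For fixed $t=a_1+a_2$, the minimum of $\operatorname{tr}(\Lambda\Sigma)$ is $t^2\det\Sigma/\operatorname{tr}\Sigma$. Minimizing over $t$ gives Eq. (9).

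### A.6 Proof of Corollary 1

The mean KL divergence between the policies given by $W$ and $W'$ is $|W-W'|^2/2$. Also, $\mathrm{KL}(\mathcal N(0,I+\Sigma)\,\|\,\mathcal N(0,I))\le|\Sigma|^2/4$. Pinsker's inequality therefore gives

$$
|F(W)-F(W')|\le|W-W'|,\qquad|F(0,\Sigma)|\le\sqrt2\,\delta\quad\text{if }\operatorname{tr}\Sigma\le2\delta.
$$

This proves Eq. (10) for $k\ge3$.

For $k=2$, let $(B,ZZ^\top)$ maximize $G_2$. Then $Z\ne0$, because $\Psi(0)=-\infty$. Put $\zeta=2\delta-|Z|^2\ge|B|^2$. The step $(0,\sqrt{2\delta}\,Z/|Z|)$ is within distance $\sqrt{2\zeta}$ of $(B,Z)$. Optimality and Eq. (6) give

$$
\frac{\beta^\star\zeta}{2\delta}\le\beta^\star\log\frac{2\delta}{2\delta-\zeta}\le|w^\star|\sqrt{2\zeta}.
$$

Thus $|B|\le\sqrt\zeta\le2\sqrt2\,\delta|w^\star|/\beta^\star$, and Eq. (10) follows from Eq. (8).

For the restricted update, differentiating the likelihood ratio twice gives $|\partial_r^2F(rU)|\le2|U|^2$. Hence $|F_l(\sqrt{2\delta}\,U)-\sqrt{2\delta}\langle g_l,U\rangle|\le2\delta$. For small $\delta$, the step $\sqrt{2\delta}\,U$ is strictly feasible for the population problem. By Proposition 1, w.h.p. it is within $o_P(1)$ of a feasible point of the restricted same-batch problem. Optimality of $\widehat W_S$ and Eq. (3) give Eq. (11). ∎

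### A.7 Proof of Proposition 3

**Sufficiency for $k=1$.** We have $N\,\mathbb P(v>\log N)\to0$, so w.h.p. all $v_i\le\log N$. By Eq. (A.1),

$$
\mathbb E\sum_{L_0<v_i\le\log N}\omega_i=O\Big(\frac{\log n+L^{1/3}}{\sqrt{\log N}}\Big)\to0.
$$

Thus $\sup_W|T(W)|\to0$, and Lemma 1 applies.

**Necessity for $k=1$.** If the condition fails, pass to a subsequence with $\log N=O(\log^2n)$. Along it, $L=o(n)$ and $\bar\kappa$ is bounded away from zero. Apply Lemma 2(b) with $B=0$, $\Sigma=(\delta/k)I$, $\epsilon<\delta/(2k)$, and $y$ attaining $M(\Sigma/2,w^\star)$. By Lemma 3, w.h.p.

$$
|w^\star|(\Delta+\epsilon)\ge\kappa(\beta^\star+o_P(1)).
$$

Taking $\epsilon$ small shows that $\Delta\not\to0$.

**Sufficiency for $k\ge2$.** Choose $\eta>0$ such that $L_0\ge(1+\eta)^4\delta n$ for large $n$. W.h.p., $|W|^2\le2\delta(1+\eta)$ throughout $\widehat{\mathcal B}$. Let

$$
E_i=\{\delta(1+\eta)^3|\phi_i|^2>v_i\}.
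$$

Chernoff's bound gives $\mathbb P(\chi_n^2>t)\le e^{-at}$ for $t\ge(1+\eta)n$. So $\mathbf 1_{E_i}$ satisfies the hypothesis of Eq. (A.2). When $E_i$ fails, $|W\phi_i|\le u_i/(1+\eta)$, and hence $e_i(W)\le e^{-av_i}$. Eq. (A.2) and Lemma 1 give $\Delta\to0$.

**Necessity for $k\ge2$.** Let $j$ index the largest $v_i$, and put $W=(0,\xi_jz_j^\top/|z_j|^2)$. Then $|W|^2=(2+o_P(1))(\log N)/n$, so $W\in\widehat{\mathcal B}$ w.h.p. Replace $W$ by zero on the vanishing event $|W|^2>2\delta$.

Off that event, $e_j(W)=1$. The argument for Eq. (A.4), with $S=\{j\}$, shows that the other samples contribute $o_P(1)$ to $T(W)$. Since $k\ge2$, we have $\mathbb P(v>\log N)\ge1/N$. Thus $\omega_j\ge1$ with probability at least $1-1/e$. On this event $j\in\mathcal T$, and Lemma 1 gives

$$
\Delta\ge|Y_j|-o_P(1).
$$

Given the radii, $Y_j$ follows the tail law on this event. That law is not concentrated at zero, because $\beta^\star>0$. Hence $\Delta\not\to0$. ∎

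## B RELATED WORK

**Subspace updates.** The reward–cost span appears in the solution of CPO (Achiam et al., 2017), and Lim & Yoo (2026) use an orthogonalized version with several constraints. The closest work is Anonymous (2027), from which we take the restricted and full-space problems and the same-batch checks. Its comparison is local and holds the batch fixed, whereas ours is global and out of sample. Bhattacharjee et al. (2026) study the samples needed to calibrate a step length along a known natural gradient. Their obstacle is estimating the KL divergence. Here the KL is estimated uniformly well, and the failure lies in the scores.

**Importance weighting.** Swaminathan & Joachims (2015) identified propensity overfitting, in which a learner raises an importance-weighted objective by moving probability toward or away from logged actions. The memorization studied here is an instance of their phenomenon. Cortes et al. (2010) and Metelli et al. (2018) give bounds in terms of second moments of the weights, and Zenati et al. (2020) study learning with continuous actions. For one fixed target with a concentrated log-ratio, Chatterjee & Diaconis (2018) place the required sample size near $e^{\mathrm{KL}}$. Proposition 3(b) shows that uniformity over the trust region multiplies this exponent by the number of features. We know of no earlier identification of the limiting maximizer, its budget-independent multiplier, or the critical action dimension two.

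**Overfitting and techniques.** Without constraints, the three cases of Proposition 2 parallel the benign, tempered and catastrophic regimes that Mallinar et al. (2022) describe for interpolating predictors. With constraints, even the first case can be unsafe. The union bound in Eq. (A.3) is the standard restricted-isometry argument (Candès & Tao, 2005), and the truncation and leave-one-out steps are also standard. The new steps are the two-sided convex description in Lemma 2 and the expansion of its value beyond the divergent leading term in Lemma 3.
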